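\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Solw}{Sol^w}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\title{Short proofs of unboundedness criteria for set-valued mappings having
closed graphs: Application to vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a direct proof, a few lines long, of the theorem of
Hieu, K\"obis, K\"obis and Schm\"olling that a set-valued mapping with closed
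graph and non-closed domain has unbounded image. The proof includes their
refinement for the relative interior, extends it to every dense subset of the
domain, and uses no auxiliary result. We also revisit their two criteria for
mappings with connected values. An example shows that these fail in the stated
generality, and we prove them under a further assumption which holds for every
compact parameter set. As an application, we obtain a short proof that all
components of a disconnected weak Pareto solution set of a quasi-convex problem
are unbounded, without the side conditions imposed in earlier work.

\medskip\noindent\textbf{Keywords} Set-valued mapping $\cdot$ closed graph
$\cdot$ unboundedness $\cdot$ connected component $\cdot$ vector optimization

\smallskip\noindent\textbf{Mathematics Subject Classification} 54C60 $\cdot$
90C29 $\cdot$ 90C31
\end{abstract}

\section{Introduction}

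Scalarization turns a vector optimization problem into a family of scalar
problems. Questions about its solution set then become questions about the
image of the mapping that sends each parameter to the corresponding minimizers.

The classical result of this kind is due to Naccache \cite{Nac}, Warburton
\cite{War} and Hiriart-Urruty \cite{HU}: upper semi-continuous mappings with
nonempty connected values preserve connectedness. For unbounded data, Hoa et
al.\ \cite{Hoa}, Yen and Yao \cite{YY} and Hieu \cite{H18} studied when every
component of a disconnected solution set must be unbounded. Hieu, K\"obis,
K\"obis and Schm\"olling \cite{HKKS} took up such questions for general
mappings having closed graphs. Their main criterion \cite[Theorem~3.1]{HKKS}
makes two assertions about such a mapping $\Phi:A\rightrightarrows\R^n$ with
non-closed domain. First, $\Phi(A)$ is unbounded. Second, $\Phi(\ri A)$ is
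unbounded if $(\ri A)\cap\dom\Phi$ is dense in $\dom\Phi$. The first assertion
applies to weak Pareto solutions, the second to Pareto solutions.

Our main aim is a simpler proof of this theorem. The only earlier proof known
to us is the original one. It obtains the first assertion from a lemma. For the
second, it restricts the graph to $\ri A$, takes the closure, projects it to
$\R^n$, defines a new mapping from the projection, applies the lemma to that
mapping, and compares the two domains. In Theorem~\ref{thm:main} we avoid all
of these steps by approaching a missing point of the domain from within the
dense set. Both assertions then follow from one passage to the limit. That
passage is standard; it is also the one used in \cite[Lemma~3.1]{HKKS} and
\cite[Proposition~3.1]{H18}. Our point is that nothing else is needed.

We then treat the other two criteria, \cite[Theorems~4.1 and~4.2]{HKKS}, which
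concern mappings having connected values. They cannot be proved as stated, as
Example~\ref{ex:counter} shows, and Theorem~\ref{thm:component} is a corrected
version. Their application to quasi-convex problems is valid, and holds in a
stronger form. To conclude that all components of a disconnected weak Pareto
solution set are unbounded, Hoa et al.\ \cite[Theorem~3.2]{Hoa} assumed
semi-strict quasi-convexity and finitely many components, while
\cite[Theorem~6.1]{HKKS} assumes nonnegative objectives and one of two
conditions on a solution mapping. Theorem~\ref{thm:quasi} needs none of these
assumptions. For convex polynomial data, Hieu \cite{H26} has recently shown
that the weak Pareto solution set is always connected.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:nonclosed} contains
the complete proof of the main theorem and is independent of what follows it.
Section~\ref{sec:con} deals with connected values, and Section~\ref{sec:vop}
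with vector optimization. Statements from \cite{HKKS} are quoted from the arXiv
version.

\section{Preliminaries}\label{sec:pre}

Let $A\subseteq\R^m$ be nonempty, with relative interior $\ri A$. For
$S:A\rightrightarrows\R^n$, $U\subseteq A$ and $E\subseteq\R^n$, we write
\[
S(U):=\bigcup_{a\in U}S(a),\qquad
S^{-1}(E):=\{a\in A:S(a)\cap E\neq\emptyset\},\qquad
\dom S:=S^{-1}(\R^n).
\]
The mapping $S$ has \emph{closed graph} if $\{(a,x):x\in S(a)\}$ is closed in
$A\times\R^n$. In other words,
\begin{equation}\label{eq:closed}
\text{if $a^k\to\bar a$ in $A$ and $x^k\in S(a^k)$, then every cluster point of
$\{x^k\}$ lies in $S(\bar a)$.}
\end{equation}

We call $S$ \emph{locally bounded} at $a$ if $S(U)$ is bounded for some
neighborhood $U$ of $a$ in $A$. We call it \emph{upper semi-continuous} at $a$
if each open set $V\supseteq S(a)$ contains $S(U)$ for some such $U$. When
$S(a)$ is bounded, the second property implies the first, since $V$ can be
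taken to be a ball.

A \emph{component} of a set $Y$ is a maximal nonempty connected subset. It is
closed in $Y$ and contains every connected subset of $Y$ that it meets. A set
is \emph{locally connected} if each of its points has arbitrarily small
connected neighborhoods in it.

\section{Mappings with non-closed domains}\label{sec:nonclosed}

The last sentence of the following theorem is the conclusion of
\cite[Theorem~3.1]{HKKS}.

\begin{theorem}\label{thm:main}
Let $\Phi:A\rightrightarrows\R^n$ have closed graph, and let $\dom\Phi$ be
non-closed in $A$. Then $\Phi(D)$ is unbounded for every dense subset $D$ of
$\dom\Phi$. In particular, $\Phi(A)$ is unbounded, and so is $\Phi(\ri A)$
whenever $(\ri A)\cap\dom\Phi$ is dense in $\dom\Phi$.
\end{theorem}

\begin{proof}
Take $\bar a\in A\setminus\dom\Phi$ in the closure of $\dom\Phi$. By density,
there are $a^k\in D$ with $a^k\to\bar a$. Choose $x^k\in\Phi(a^k)$. As the
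graph is closed, a cluster point of $\{x^k\}$ would lie in
$\Phi(\bar a)=\emptyset$. So $\{x^k\}\subseteq\Phi(D)$ has no cluster point,
and hence is unbounded. The particular cases are $D=\dom\Phi$ and
$D=(\ri A)\cap\dom\Phi$.
\end{proof}

\begin{remark}
Closedness of the domain is understood relative to $A$, like closedness of the
graph. For closed $A$, as in all the applications in \cite{HKKS}, this is
ordinary closedness. If both notions are instead taken in the ambient spaces,
the same proof works with $\bar a\in\R^m$. The two conventions cannot be mixed,
as $\Phi\equiv\{0\}$ on $A=(0,1)$ shows.
\end{remark}

\section{Mappings with connected values}\label{sec:con}

In this section, $\Psi:A\rightrightarrows\R^n$ has closed graph and $\Psi(a)$
is connected for every $a\in\dom\Psi$. Following \cite{HKKS}, we put
\[
\mathcal O:=\{a\in\dom\Psi:\Psi(a)\text{ is bounded}\}.
\]
The two parts of the next lemma are variants of \cite[Lemma~3.1]{HKKS} and of
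the classical result of \cite{Nac,War,HU}, respectively.

\begin{lemma}\label{lm:bounded}
Let $X\subseteq A$.
\begin{itemize}
\item[\rm(i)] If $E\subseteq\Psi(X)$ is bounded and closed in $\Psi(X)$, then
$X\cap\Psi^{-1}(E)$ is closed in $X$.
\item[\rm(ii)] If $X\subseteq\dom\Psi$ is connected and $\Psi(X)$ is bounded,
then $\Psi(X)$ is connected.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $a^k\to\bar a$ in $X$ and $x^k\in\Psi(a^k)\cap E$. The bounded sequence
$\{x^k\}$ has a cluster point. By \eqref{eq:closed}, this point lies in
$\Psi(\bar a)\subseteq\Psi(X)$, and therefore in $E$.

(ii) Suppose that $\Psi(X)$ is the disjoint union of two nonempty relatively
closed sets $E_1,E_2$. The two sets $X\cap\Psi^{-1}(E_j)$ are nonempty and
cover $X$. They are closed in $X$ by (i), and disjoint because the values are
connected. This contradicts the connectedness of $X$.
\end{proof}

Without conditions (a) and (b), the theorem below would be
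\cite[Theorems~4.1 and~4.2]{HKKS}. The plan of showing that an inverse image is
both open and closed comes from \cite{YY,H18,HKKS}. In case (b) only, we use
the theorem of \v Sura-Bura: \emph{every compact component of a locally compact
Hausdorff space is contained in a compact open subset of that space}; see
\cite[Appendix to Chapter~13]{Rem}. Case (b) is not used elsewhere in the
paper.

\begin{theorem}\label{thm:component}
Let $\Psi$ be locally bounded or upper semi-continuous at each point of
$\mathcal O$. Assume either that $\dom\Psi$ is connected, or that $A$ is
connected and $\mathcal O$ is open in $A$. Assume also one of the following
conditions:
\begin{itemize}
\item[\rm(a)] $\mathcal O$ is locally connected;
\item[\rm(b)] $\Psi(A)$ is closed in $\R^n$.
\end{itemize}
If $\Psi(A)$ is disconnected, then it has no bounded component.
\end{theorem}

\begin{proof}
Let $C$ be a bounded component; we show that $\Psi(A)$ is connected. As noted
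in Section~\ref{sec:pre}, $\Psi$ is locally bounded at each point of
$\mathcal O$, so $\mathcal O$ is open in $\dom\Psi$. Replacing $A$ by
$\dom\Psi$ if necessary, we may thus assume that $A$ is connected and
$\mathcal O$ is open in $A$.

In case (a), let $E:=C$. In case (b), $C$ is compact, and we take a compact set
$E$ with $C\subseteq E\subseteq\Psi(A)$ that is open in $\Psi(A)$. In both
cases $E$ is bounded, is closed in $\Psi(A)$, and contains every connected
subset of $\Psi(A)$ that it meets. Hence the nonempty set $P:=\Psi^{-1}(E)$
satisfies $\Psi(P)=E$ and $P\subseteq\mathcal O$, and it is closed in $A$ by
Lemma~\ref{lm:bounded}(i).

Given $a\in P$, choose a neighborhood $U\subseteq\mathcal O$ of $a$ in $A$ with
$\Psi(U)$ bounded. In case (a), we can take $U$ connected. Then $\Psi(U)$ is
connected by Lemma~\ref{lm:bounded}(ii) and meets $E$, so $U\subseteq P$. In
case (b), the set $U\setminus P=U\cap\Psi^{-1}(\Psi(U)\setminus E)$ is closed
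in $U$ by Lemma~\ref{lm:bounded}(i). Either way, $P$ is a neighborhood of $a$.

Thus $P$ is open and closed in $A$, so $P=A$. Now $A=\dom\Psi$ and
$\Psi(A)=E$ is bounded, and Lemma~\ref{lm:bounded}(ii) completes the proof.
\end{proof}

\begin{remark}
Condition (a) holds if $A$ is convex and $\mathcal O$ is open in $A$.
Condition (b) holds if $A$ is compact: if $x^k\in\Psi(a^k)$ and
$x^k\to\bar x$, then $\bar x\in\Psi(\bar a)$ for a cluster point $\bar a$ of
$\{a^k\}$. So both criteria of \cite{HKKS} are true for compact $A$, and in
particular for the simplex used in that paper.
\end{remark}

Some extra condition is necessary, even when $A$ is closed.

\begin{example}\label{ex:counter}
Let $H:=\{(s,1/s):s\geq1\}$ and
\[
A:=H\ \cup\ \bigcup_{k=1}^{\infty}\big([0,k]\times\{1/k\}\big)\ \cup\
\big([0,\infty)\times\{0\}\big).
\]
This set is closed in $\R^2$. Each segment $[0,k]\times\{1/k\}$ meets $H$, and
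the union of $H$ and the segments is dense in $A$. Hence $A$ is connected. Note
that $st<1$ for $(s,t)\in A\setminus H$, and define
\[
\Psi(s,t):=
\begin{cases}
\big\{\big(t,\frac{1}{1-st}\big)\big\} & \text{if }(s,t)\in A\setminus H,\\[3pt]
\{-1\}\times\R & \text{if }(s,t)\in H.
\end{cases}
\]
The values are nonempty and convex. The graph is the union of the closed sets
\[
H\times\{-1\}\times\R\quad\text{and}\quad
\{(s,t,x_1,x_2)\in A\times\R^2:x_1=t,\ (1-st)x_2=1\}.
\]
The set $\mathcal O=A\setminus H$ is open in $A$, and $\Psi$ is single-valued
and continuous there. So all hypotheses of both \cite[Theorem~4.1]{HKKS} and
\cite[Theorem~4.2]{HKKS} hold. However,
\[
\Psi(A)=\big(\{-1\}\times\R\big)\ \cup\
\bigcup_{k=1}^{\infty}\big(\{1/k\}\times[1,\infty)\big)\ \cup\ \{(0,1)\}.
\]
The first coordinate takes only countably many values on $\Psi(A)$, so it is
constant on connected subsets. Therefore $\Psi(A)$ is disconnected and
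$\{(0,1)\}$ is a bounded component.

The step that fails in \cite{HKKS} is the openness of the inverse image of a
bounded component. An open set around the component can be chosen to miss any
one other component, but not necessarily all of them.
\end{example}

\section{Application to vector optimization}\label{sec:vop}

Let $K\subseteq\R^n$ be nonempty and closed, and let
$f=(f_1,\dots,f_m):K\to\R^m$ be continuous. The \emph{weak Pareto solution set}
$\Solw(K,f)$ consists of the points $x\in K$ for which no $y\in K$ has
$f_i(y)<f_i(x)$ for all $i$. The \emph{Pareto solution set} $\Sol(K,f)$
consists of those for which no $y\in K$ has $f_i(y)\leq f_i(x)$ for all $i$ and
$f(y)\neq f(x)$.

For any continuous $g:K\times A\to\R$, the mapping
$a\mapsto\argmin_{x\in K}g(x,a)$ has closed graph, because the inequalities
$g(x^k,a^k)\leq g(y,a^k)$, $y\in K$, pass to the limit.

\subsection{Problems without convexity}

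Let $\Delta:=\{\xi\in\R^m_+:\sum_i\xi_i=1\}$ and
$\Theta_1(\xi):=\argmin_{x\in K}\sum_i\xi_if_i(x)$ for $\xi\in\Delta$. As in
\cite[Theorem~5.2]{HKKS}, the main theorem has the following consequence.

\begin{corollary}
If $\dom\Theta_1$ is non-closed, then $\Solw(K,f)$ is unbounded. If, in
addition, $(\ri\Delta)\cap\dom\Theta_1$ is dense in $\dom\Theta_1$, then
$\Sol(K,f)$ is unbounded.
\end{corollary}

\begin{proof}
The definitions give $\Theta_1(\Delta)\subseteq\Solw(K,f)$ and
$\Theta_1(\ri\Delta)\subseteq\Sol(K,f)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Quasi-convex problems}

A function on a convex set is \emph{quasi-convex} if its sublevel sets are
convex. In place of the weighted maximum of \cite{War,HKKS}, we use a
scalarization of Pascoletti--Serafini type \cite{PS}, which needs no lower
bound on $f$:
\[
g(x,t):=\max_{1\leq i\leq m}\big(f_i(x)-t_i\big),\qquad
\Theta(t):=\argmin_{x\in K}g(x,t),\qquad t\in\R^m.
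\]
The stability argument in the proof below is a familiar one in parametric
optimization; compare \cite[Theorem~4.3.3]{Bank}.

\begin{theorem}\label{thm:quasi}
Let $K$ be closed and convex, and let $f_1,\dots,f_m$ be continuous and
quasi-convex on $K$. If $\Solw(K,f)$ is disconnected, then it has no bounded
component. In particular, it is connected whenever it is bounded.
\end{theorem}

\begin{proof}
If $f_i(y)<f_i(x)$ for all $i$, then $g(y,t)<g(x,t)$ for all $t$. Conversely,
if $x\in\Solw(K,f)$, then $g(y,f(x))\geq0=g(x,f(x))$ for all $y\in K$. Hence
$\Theta(\R^m)=\Solw(K,f)$. The mapping $\Theta$ has closed graph, and its
values are convex because $g(\cdot,t)$ is quasi-convex.

Suppose that $\Theta(\bar t)$ is nonempty and bounded. Take
$\bar x\in\Theta(\bar t)$ and an open ball $B\supseteq\Theta(\bar t)$. The
inequalities
\[
g(z,t)>g(\bar x,t)\qquad\text{for all }z\in K\cap\partial B
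\]
hold for $t=\bar t$. By continuity of $g$ and compactness of $K\cap\partial B$,
they hold for all $t$ near $\bar t$. For such $t$, the closed convex set
$\{x\in K:g(x,t)\leq g(\bar x,t)\}$ contains $\bar x$ and misses $\partial B$.
It therefore lies in $B$ and is compact, which gives
$\emptyset\neq\Theta(t)\subseteq B$.

Thus the set $\mathcal O$ belonging to $\Theta$ is open in $\R^m$, hence
locally connected, and $\Theta$ is locally bounded at each of its points.
Theorem~\ref{thm:component}(a), with $A=\R^m$, gives the conclusion.
\end{proof}

\section*{Perspectives}

Theorem~\ref{thm:component}(a) applies to any family of problems with a convex
parameter set, provided that the solution mapping has closed graph and
connected values, and that nonempty bounded solution sets stay nonempty and
uniformly bounded under small changes of the parameter. Vector equilibrium
problems and set optimization are natural places to look for further families
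of this kind.

\begin{thebibliography}{99}

\bibitem{Nac} Naccache, P.H.: Connectedness of the set of nondominated outcomes
in multicriteria optimization. J. Optim. Theory Appl. \textbf{25}, 459--467
(1978)

\bibitem{War} Warburton, A.R.: Quasiconcave vector maximization: connectedness
of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim.
Theory Appl. \textbf{40}, 537--557 (1983)

\bibitem{HU} Hiriart-Urruty, J.-B.: Images of connected sets by semicontinuous
multifunctions. J. Math. Anal. Appl. \textbf{111}, 407--422 (1985)

\bibitem{Hoa} Hoa, T.N., Huy, N.Q., Phuong, T.D., Yen, N.D.: Unbounded
components in the solution sets of strictly quasiconcave vector maximization
problems. J. Global Optim. \textbf{37}, 1--10 (2007)

\bibitem{YY} Yen, N.D., Yao, J.-C.: Monotone affine vector variational
inequalities. Optimization \textbf{60}, 53--68 (2011)

\bibitem{H18} Hieu, V.T.: Disconnectedness and unboundedness of the solution
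sets of monotone vector variational inequalities. arXiv:1804.01078 (2018)

\bibitem{HKKS} Hieu, V.T., K\"obis, E.A.S., K\"obis, M.A., Schm\"olling, P.H.:
Unboundedness of the images of set-valued mappings having closed graphs:
application to vector optimization. J. Global Optim. \textbf{91}, 217--234
(2025). arXiv:2312.14783

\bibitem{H26} Hieu, V.T.: A connectedness result for convex polynomial
multi-objective optimization without boundedness. arXiv:2610.01029 (2026)

\bibitem{Rem} Remmert, R.: Classical Topics in Complex Function Theory.
Springer, New York (1998)

\bibitem{PS} Pascoletti, A., Serafini, P.: Scalarizing vector optimization
problems. J. Optim. Theory Appl. \textbf{42}, 499--524 (1984)

\bibitem{Bank} Bank, B., Guddat, J., Klatte, D., Kummer, B., Tammer, K.:
Non-Linear Parametric Optimization. Birkh\"auser, Basel (1983)

\end{thebibliography}

\end{document}
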